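# A Cauchy–Schwarz proof of the optimal weights theorem for non-local means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin, Grama, Kervrann and Liu showed that the averaging weights minimizing a bias-variance bound on the pointwise $L_2$ risk are given by a triangular kernel with an adaptive bandwidth. We prove this theorem at full strength by one application of the Cauchy–Schwarz inequality. The equality case yields the kernel, the bandwidth equation and uniqueness together. A comparison with a plain average then gives the oracle filter's rate $n^{-2\beta/(2\beta+2)}$, for an image with $n$ pixels that is $\beta$-Hölder at the estimated pixel and a search radius at least of order $n^{-1/(2\beta+2)}$. We also shorten the proofs of their bandwidth formula and of their bound on patch distances. Their statement on perturbed oracle weights fails for large search windows, and we prove it under an additional assumption.

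**Keywords:** image denoising, non-local means, oracle weights, triangular kernel, Cauchy–Schwarz inequality.

## 1 Introduction

Consider an image $f$ observed in white Gaussian noise,
$$v(x)=f(x)+\varepsilon(x),\qquad x\in\Omega=\{1/N,2/N,\dots,1\}^2, \tag{1}$$
where the $\varepsilon(x)$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. The non-local means filter [1] estimates $f(x_0)$ by an average of the observations that favors pixels resembling $x_0$. Jin, Grama, Kervrann and Liu [2], continuing [3], chose the weights by minimizing an upper bound on the risk. Their main result, Theorem 2.1 of [2], identifies the minimizer as a triangular kernel. Their Theorem 3.1 deduces the rate of convergence of the resulting oracle filter.

Weight optimization goes back to Legostaeva and Shiryaev [4] and Sacks and Ylvisaker [5], and was developed for system identification in [6]. The proof in [2] is modeled on [5]. It obtains a minimizer by compactness, checks a constraint qualification, solves the Karush–Kuhn–Tucker conditions by cases, and shows that the multipliers are unique. Anava and Levy [7] use the same optimality conditions for a related criterion, in which bias and standard deviation are added without squaring. Triangular weights also arise from the modulus of continuity and its least favorable functions, as in Donoho [8] and Armstrong and Kolesár [9]. Closest to our method, Dai and Schön [10] obtain weights of this shape from the Cauchy–Schwarz inequality, for a different criterion: a ratio in which the threshold is prescribed.

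Our idea is to treat the bias as one additional coordinate. The risk bound becomes a squared Euclidean norm, and the equation for the unknown bandwidth becomes the condition that two vectors be parallel. The proof needs no compactness, differentiation, multipliers or duality theorem. As in [8, 9], the lower bound comes from testing against a tent-shaped function, but here it takes one line.

To obtain the rate, [2] solves a second optimization problem and analyzes its bandwidth through asymptotics of lattice sums. We replace this step by the textbook bound for a local average (see [11]).

Section 2 states the main theorem and derives the bandwidth formula. Section 3 treats convergence, and the remaining proofs are in Appendix A. Our theorems carry the same numbers as their counterparts in [2], and no result of [2] is used.

**Notations.** We write $n=N^2$, with $N\ge3$, and $[z]_+=\max(z,0)$. The triangular kernel is $K_\Delta(z)=[1-|z|]_+$. The image $v$ is extended by mirroring across its borders. For $0<h\le1$, the search window $U=U_h(x_0)$ consists of the $M$ pixels $x$ of the extended grid with $\|x-x_0\|_\infty\le h$. The Euclidean scalar product and norm on $\mathbb R^U$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The set of admissible weights is
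$$W=\Big\{w\in\mathbb R^U:\ w\ge0,\ \sum_{x\in U}w(x)=1\Big\}.$$
The pixel $x_0$ is omitted from the arguments of functions.

Mirroring repeats observations. We let $q$ bound the number of copies of any one pixel in each window considered. Thus $q=1$ for windows inside $\Omega$. For radii at most $1$ one can always take $q=16$, since each side of a window spans at most two periods of the mirrored image.

## 2 Statistical framework and optimal weights

For a function $\phi\ge0$ on $U$, define
$$\mathcal J_\phi(w)=\langle\phi,w\rangle^2+\sigma^2\|w\|^2. \tag{2}$$
Put $\psi(x)=|f(x)-f(x_0)|$. For non-random $w\in W$, the estimator $\langle w,v\rangle$ of $f(x_0)$ has absolute bias at most $\langle\psi,w\rangle$. Its variance is at most $q\sigma^2\|w\|^2$, as one sees by grouping the copies of each pixel. Hence
$$\mathbb E\big(\langle w,v\rangle-f(x_0)\big)^2\le q\,\mathcal J_\psi(w). \tag{3}$$

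### 2.1 Oracle weights

**Theorem 2.1.** *Let $\phi\ge0$ be a function on $U$ that is not identically zero. The equation*
$$H_\phi(a):=\sum_{x\in U}\phi(x)\,[a-\phi(x)]_+=\sigma^2 \tag{4}$$
*has exactly one solution $a>0$. The functional $\mathcal J_\phi$ has exactly one minimizer on $W$, namely*
$$w_\phi(x)=\frac{K_\Delta(\phi(x)/a)}{\sum_{y\in U}K_\Delta(\phi(y)/a)},\qquad x\in U. \tag{5}$$

**Proof:** see Appendix A.1. ■

The assumption $\phi(x_0)=0$ made in [2] is not needed. When $\phi\equiv0$ we set $w_\phi\equiv1/M$. This choice minimizes $\mathcal J_\phi$, because $\|w\|^2\ge1/M$ on $W$.

### 2.2 Computation of the bandwidth

Let $\phi$ and $a$ be as in Theorem 2.1. List the values of $\phi$ as $\phi_0\le\dots\le\phi_{M-1}$, and put
$$a_j=\frac{\sigma^2+\sum_{i\le j}\phi_i^2}{\sum_{i\le j}\phi_i},$$
with $a_j=+\infty$ when the denominator vanishes.

**Theorem 2.2.** *We have $a=a_{j^*}$, where $j^*=\max\{j:a_j\ge\phi_j\}$.*

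**Proof:** Since $H_\phi(\phi_j)=\sum_{i\le j}\phi_i(\phi_j-\phi_i)$ and $H_\phi$ is non-decreasing,
$$a_j\ge\phi_j\iff H_\phi(\phi_j)\le\sigma^2\iff\phi_j\le a.$$
These conditions hold for $j=0$, and $j^*$ is the last index with $\phi_j\le a$. So (4) reads $\sum_{i\le j^*}\phi_i(a-\phi_i)=\sigma^2$, that is, $a=a_{j^*}$. ■

## 3 Properties of the oracle filter

Let $L,\beta>0$ and $\gamma=1/(2\beta+2)$. We use the Hölder condition at $x_0$,
$$|f(x)-f(x_0)|\le L\|x-x_0\|_\infty^\beta,\qquad x\in U_h(x_0), \tag{6}$$
which follows from the local Hölder condition (34) of [2].

### 3.1 Rate of convergence

The oracle filter is $f_h^*(x_0)=\langle w_\psi,v\rangle$.

**Theorem 3.1.** *Assume (6). For every $0<\rho\le h$,*
$$\mathbb E\big(f_h^*(x_0)-f(x_0)\big)^2\le q\Big(L^2\rho^{2\beta}+\frac{\sigma^2}{n\rho^2}\Big). \tag{7}$$
*In particular, if $h\ge cn^{-\gamma}$ for some $c>0$, then*
$$\mathbb E\big(f_h^*(x_0)-f(x_0)\big)^2\le q\big(L^2c^{2\beta}+\sigma^2c^{-2}\big)\,n^{-\frac{2\beta}{2\beta+2}}. \tag{8}$$

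**Proof:** see Appendix A.2. ■

In [2] it is assumed that $h\ge c_1n^{-\alpha}$ with $0\le\alpha\le\gamma$, and that $c_1$ exceeds a threshold $c_0(L,\beta,\sigma)$ when $\alpha=\gamma$. These assumptions give $h\ge c_0n^{-\gamma}$ for large $n$. So (8) contains Theorem 3.1 of [2], with a constant depending only on $L$, $\beta$ and $\sigma$. It also shows that the threshold on $c_1$ is not needed for the rate.

### 3.2 Perturbed weights and patch distances

**Theorem 3.2.** *Assume (6) and $h\ge cn^{-\gamma}$ with $c>0$. Let $\phi$ be non-random with $0\le\phi\le A\psi+\delta_n$ on $U$, where $A>0$ is fixed and $0\le\delta_n=O(n^{-\beta\gamma})$. Assume also one of the following:*

*(i) $\psi\le A\phi+\delta_n$ on $U$;*

*(ii) $h=O(n^{-\gamma})$.*

*Then $\mathbb E(\langle w_\phi,v\rangle-f(x_0))^2=O(n^{-2\beta/(2\beta+2)})$.*

**Proof:** see Appendix A.2. ■

This is narrower than Theorem 3.2 of [2], which assumes neither (i) nor (ii). That statement is false, as the following example shows.

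Let $N$ be a multiple of $4$, $x_0=(\frac12,\frac12)$, $h=\frac14$ and $f(x)=\|x-x_0\|_\infty$. Take $\phi(x_0)=0$ and $\phi(x)=1/n$ elsewhere. The hypotheses of [2] hold with $\beta=L=1$ and $\delta_n=1/n$. Equation (4) gives $a-1/n=n\sigma^2/(M-1)$, so for $x\ne x_0$,
$$\frac{w_\phi(x_0)}{w_\phi(x)}=1+\frac{M-1}{n^2\sigma^2}\longrightarrow1.$$
The weights are therefore asymptotically uniform. The bias tends to the mean of $\|z\|_\infty$ over $[-\frac14,\frac14]^2$, which is $1/6$, and the risk does not tend to zero.

We turn to the patch distance that [2] substitutes for $\psi$. Let $1\le r\le N$ be an integer, $\eta=r/N$, and $\mathcal T=\{-r/N,\dots,r/N\}^2$. Let $K_0\ge0$ be a kernel on $\mathcal T$ with sum $1$. Write $\|g\|_{K_0}^2=\sum_\tau K_0(\tau)g(\tau)^2$ and
$$\phi_{\mathbf v}(x,x_0)=\big[\,\|v(x+\cdot)-v(x_0+\cdot)\|_{K_0}-\sqrt2\,\sigma\big]_+.$$
The two kernels used in [2] are the constant kernel and the normalization of
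$$\kappa_0(\tau)=\sum_{j=r_\tau}^{r}(2j+1)^{-2},\qquad r_\tau=\max(1,N\|\tau\|_\infty).$$

**Theorem 3.3.** *Assume that (6) holds at every pixel of $\Omega$. For all $x_0\in\Omega$, $x\in U_h(x_0)$ and $t>0$,*
$$\mathbb P\big(\phi_{\mathbf v}(x,x_0)>Lh^\beta+t\big)\le\frac{4q\sigma^2}{t^2}\sum_{\tau\in\mathcal T}K_0(\tau)^2. \tag{9}$$
*Suppose further that $K_0$ is one of the two kernels above, that $h\le c_1n^{-\gamma}$, and that $\eta$ is of order $n^{-\alpha}$ with $0<\alpha<\gamma$. Then*
$$\min_{x_0\in\Omega}\ \min_{x\in U_h(x_0)}\mathbb P\big(\phi_{\mathbf v}(x,x_0)\le(Lc_1^\beta+1)\,n^{-\beta\gamma}\big)\longrightarrow1. \tag{10}$$

**Proof:** see Appendix A.3. ■

This implies Theorem 3.3 of [2], whose bound contains an additional non-negative term $\alpha_0|f(x)-f(x_0)|$ and whose range of $\alpha$ is smaller.

## 4 Conclusion

The triangular kernel and its bandwidth equation together form the equality case of one Cauchy–Schwarz inequality. Under (6), the oracle's rate then follows by comparison with a single local average. Our risk bounds concern non-random weights. We make no claim about the risk of the filter whose weights are computed from $\phi_{\mathbf v}$.

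## A Proofs of the main results

### A.1 Proof of Theorem 2.1

Let $p$ be the smallest positive value of $\phi$. The function $H_\phi$ is continuous, vanishes on $[0,p]$, and increases strictly to infinity on $[p,\infty)$. So (4) has exactly one solution $a>0$.

Put $k=[a-\phi]_+=aK_\Delta(\phi/a)$. Equation (4) says that $\langle\phi,k\rangle=\sigma^2$. In particular $S=\sum_xk(x)>0$, and $w_\phi=k/S$.

Since $\phi+k=\max(\phi,a)\ge a$, every $w\in W$ satisfies
$$a\ \le\ \langle\phi,w\rangle+\langle k,w\rangle\ \le\ \big(1+\|k\|^2/\sigma^2\big)^{1/2}\,\mathcal J_\phi(w)^{1/2}. \tag{11}$$
The second step is the Cauchy–Schwarz inequality in $\mathbb R\times\mathbb R^U$ for the vectors
$$X=(1,\ k/\sigma),\qquad Y=(\langle\phi,w\rangle,\ \sigma w).$$

For $w=k/S$ both steps are equalities: the first because $\phi+k=a$ wherever $k>0$, and the second because $Y=(\sigma^2/S)X$. Hence $w_\phi$ is a minimizer.

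Any minimizer $w$ must then also give equality in (11). So $Y$ is a multiple of $X$, and $w$ is a multiple of $k$. As $w$ sums to $1$, it equals $w_\phi$. ■

### A.2 Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Let $u\in W$ be uniform on $U_\rho(x_0)$ and zero elsewhere. This window has $(2\lfloor N\rho\rfloor+1)^2\ge n\rho^2$ pixels, and $\psi\le L\rho^\beta$ on it. Since $w_\psi$ minimizes $\mathcal J_\psi$,
$$\mathcal J_\psi(w_\psi)\le\mathcal J_\psi(u)\le L^2\rho^{2\beta}+\frac{\sigma^2}{n\rho^2}. \tag{12}$$
Together with (3), this is (7). Taking $\rho=cn^{-\gamma}$ and using $1-2\gamma=2\beta\gamma$ gives (8). ■

**Proof of Theorem 3.2.** We may assume $A\ge1$. Case (ii) reduces to case (i) on replacing $\delta_n$ by $\delta_n+Lh^\beta$. In case (i), the inequality $(s+t)^2\le2s^2+2t^2$ gives, on $W$,
$$\mathcal J_\psi\le2A^2\mathcal J_\phi+2\delta_n^2,\qquad\mathcal J_\phi\le2A^2\mathcal J_\psi+2\delta_n^2.$$
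Take $u$ as above, with $\rho=cn^{-\gamma}$. Since $\mathcal J_\phi(w_\phi)\le\mathcal J_\phi(u)$,
$$\mathcal J_\psi(w_\phi)\le2A^2\mathcal J_\phi(u)+2\delta_n^2\le4A^4\mathcal J_\psi(u)+(4A^2+2)\delta_n^2.$$
The right side is $O(n^{-2\beta\gamma})$ by (12), and (3) completes the proof. ■

### A.3 Proof of Theorem 3.3

Put $\zeta(\tau)=\varepsilon(x+\tau)-\varepsilon(x_0+\tau)$ and $Q=\|\zeta\|_{K_0}^2$. Folding the extended grid back onto $\Omega$ does not increase distances, so (6) gives $|f(x+\tau)-f(x_0+\tau)|\le Lh^\beta$ for every $\tau$. By the triangle inequality,
$$\phi_{\mathbf v}(x,x_0)\le Lh^\beta+\big[\sqrt Q-\sqrt2\,\sigma\big]_+.$$

Each $\zeta(\tau)$ is a centered Gaussian variable with variance at most $2\sigma^2$. Hence $\mathbb EQ\le2\sigma^2$ and $\operatorname{Var}(\zeta(\tau)^2)\le8\sigma^4$. The variables $\zeta(\tau)$ and $\zeta(\tau')$ are independent unless they involve a common pixel of $\Omega$. For given $\tau$, this happens for at most $4q$ values of $\tau'$. Using $2K_0(\tau)K_0(\tau')\le K_0(\tau)^2+K_0(\tau')^2$, we get
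$$\operatorname{Var}Q\le32q\sigma^4\sum_\tau K_0(\tau)^2.$$
The event in (9) implies $Q-\mathbb EQ>2\sqrt2\,\sigma t$, so Chebyshev's inequality proves (9).

Both kernels satisfy
$$\sum_\tau K_0(\tau)^2\le(1+\ln r)/r^2. \tag{13}$$
For the constant kernel the sum equals $(2r+1)^{-2}$. For $\kappa_0$, exchanging the order of summation gives $\sum_\tau\kappa_0(\tau)=r$. Moreover,
$$\kappa_0(\tau)\le\sum_{j\ge r_\tau}\frac1{4j(j+1)}=\frac1{4r_\tau},$$
and $r_\tau=j$ for at most $9j$ values of $\tau$. Thus $\sum_\tau K_0(\tau)^2\le r^{-2}\sum_{j\le r}9/(16j)$, which gives (13).

Finally, take $t=n^{-\beta\gamma}$. As $r$ is of order $n^{1/2-\alpha}$, the right side of (9) is $O(n^{-2(\gamma-\alpha)}\ln n)$, uniformly in $x_0$ and $x$. This proves (10). ■
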